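\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem*{lemaA}{Lemma A.1}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\fim}{\hfill$\blacksquare$}

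\title{Gaussian Semiparametric Estimation of Multivariate Long-Range Dependence Observed Through an Unknown Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the memory parameters $d_1\ge\dots\ge d_q$ of a fractionally integrated process that is observed only after passing through an unknown, nonparametric matrix filter. The model contains fractional cointegration, polynomial cointegration and both versions of the VARFIMA process. The estimator applies a Gaussian semiparametric objective function to the minors of a smoothed periodogram, and it never estimates the filter. Suppose that the short-run components have smoothness $\alpha$ at frequency zero and that the filter is H\"older of order $\beta\in[\min\{\alpha,1\},1]$. For memory parameters that are equal or separated, we prove that the minimax rate for $d_k$ is $n^{-\rho}$, with
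\[
\rho=\min\Big\{\frac{\alpha}{2\alpha+1},\ \frac{2\alpha\beta}{\alpha+2(d_1-d_k)}\Big\}.
\]
The univariate rate therefore survives the unknown filter up to a sharp threshold for $d_1-d_k$. Below the threshold, a two-step version is asymptotically normal, with a covariance matrix free of the filter and of the long-run covariance. Gaussianity is not assumed.
\end{abstract}

\section{Introduction}

Let $\B$ denote the backward shift and let $\{\bs Z_t\}_{t\in\Z}$ be a $q$-dimensional fractionally integrated process with memory parameters $d_1\ge\dots\ge d_q$. Suppose that $\bs Z_t$ is hidden and that the data are $\bs X_1,\dots,\bs X_n$, where
\begin{equation}\label{model}
\bs X_t=\Psi(\B)\bs Z_t,\qquad \diag\big\{(1-\B)^{d_k}\big\}\bs Z_t=\bs Y_t .
\end{equation}
The spectral density of $\bs Y_t$ is continuous and positive definite at frequency zero, and $\Psi$ is a $q\times q$ filter with $\Psi(1)$ nonsingular. Neither is known or parametric. The problem is to estimate $\bs d=(d_1,\dots,d_q)'$.

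The usual fractionally integrated model has $\Psi=\id_q$, and a constant $\Psi$ gives fractional cointegration. Neither class is closed under filtering: delaying one coordinate of a cointegrated system by one period already requires a nonconstant $\Psi$. So does the second version of the VARFIMA model, in which the autoregressive and the fractional operators are interchanged (Lobato, 1997; Sela and Hurvich, 2009). A nonconstant filter can hide a memory parameter from every linear combination of the observed series. For instance, take independent ARFIMA$(0,d_k,0)$ processes $Z^{(k)}_t$ and let
\begin{equation}\label{example}
X^{(1)}_t=Z^{(1)}_t,\qquad X^{(2)}_t=Z^{(2)}_t+(1-\B)^{\beta}Z^{(1)}_t,\qquad 0<\beta<d_1-d_2 .
\end{equation}
Every nonzero linear combination of the two coordinates has memory $d_1$ or $d_1-\beta$, and none has memory $d_2$. For $\beta=1$ this is polynomial cointegration (see Johansen, 2008, for parametric fractional systems).

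The Gaussian Semiparametric Estimator (GSE) is due to K\"unsch (1987) and Robinson (1995). Giraitis et al.\ (1997) showed that $n^{-\alpha/(2\alpha+1)}$ is the best possible rate for one series whose short-run spectrum has smoothness $\alpha$ at the origin. Andrews and Sun (2004) and Hurvich et al.\ (2005) reduced the bias of the GSE by adding powers of the frequency to the local model. Multivariate versions for $\Psi=\id_q$ were developed by Lobato (1999) and Shimotsu (2007).

For a constant $\Psi$, Chen and Hurvich (2006) apply the GSE to residuals built from eigenvectors of an averaged periodogram. Their centered limit theorem assumes Gaussianity, gaps larger than $1/2$ between distinct memory parameters, and a bandwidth limited by the gaps. Robinson (2008) obtains a limit theorem with the usual bandwidth for stationary bivariate systems. Abry and Didier (2018) regress the log-eigenvalues of wavelet covariance matrices, at a rate limited by the smallest gap. Souza et al.\ (2018) estimate the order of cointegration of a bivariate series from the determinant of an estimated spectral matrix, and theirs is the closest construction to ours. Wen and Hurvich (2026) allow long memory in dynamic factor models of growing dimension. We know of no rate of convergence for $\bs d$ in \eqref{model} with a nonparametric filter.

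Our starting point is a question of Pumi and Lopes (2012), who asked whether the multivariate GSE improves when the periodogram is replaced by a better spectral estimator $f_n$. Their objective function depends on $f_n$ through a weighted average over frequencies, and their limit theorem has the same covariance matrix as Shimotsu's. Smoothing has another effect, which such an average does not use. The periodogram has rank one, so all its minors of order two or more vanish. The minors of a smoothed periodogram do not vanish, and they can be computed at each frequency \emph{before} averaging. We show that doing so removes the unknown filter as completely as any method can.

There are three main results. First, an estimator built on these minors converges to $d_k$ at the rate $n^{-\rho(d_1-d_k)}$, where
\begin{equation}\label{rho}
\rho(\nu):=\min\Big\{\frac{\alpha}{2\alpha+1},\ \frac{2\alpha\beta}{\alpha+2\nu}\Big\}
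\end{equation}
and $\beta$ is the H\"older exponent of the filter. This holds in any fixed dimension, for linear processes with arbitrary phases and unknown ties among the $d_k$. It is the univariate rate exactly when
\begin{equation}\label{threshold}
d_1-d_k\le\nu^*:=\beta(2\alpha+1)-\alpha/2 .
\end{equation}
Second, below the threshold a two-step estimator is asymptotically normal, and its coordinates are asymptotically independent when the $d_k$ are distinct. Third, when $\beta\ge\min\{\alpha,1\}$ no estimator improves on \eqref{rho}, on either side of the threshold.

Some ingredients are borrowed. Recovering partial sums of exponents from minors is the standard device for Lyapunov exponents (Oseledets, 1968), and the mean of a Gram determinant of independent vectors goes back to Wilks (1932). The slow regime in \eqref{rho} resembles the effect of a rough mean on variance estimation in nonparametric regression (Wang et al., 2008).

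Section 2 defines the estimator. Section 3 gives its rate of convergence and Section 4 the limit distribution of the two-step version. Section 5 contains the lower bounds and Section 6 concludes. All proofs are in Appendix A.

\section{Preliminaries}

Let $q\ge2$ and let $\{\bs X_t\}$ be centered and stationary, with $\E(\bs X_t\bs X_{t+u}')=\int_{-\pi}^{\pi}\ee^{\im u\la}f(\la)d\la$. Write $D=\diag\{d_k\}$, and let $^*$ denote the conjugate transpose. Under \eqref{model}, for small $\la>0$,
\begin{equation}\label{spec}
f(\la)=C(\la)\,\la^{-D}G(\la)\,\la^{-D}C(\la)^*,
\end{equation}
where $C(\la)=\Psi(\ee^{\im\la})$ and $G$ is the spectral density of $\bs Y_t$, multiplied on the left by $\{(1-\ee^{\im\la})/\la\}^{-D}$ and on the right by its conjugate. From now on only \eqref{spec} is used. The limits $C(0^+)$ and $G(0^+)$ may be complex, so no phase is prescribed.

For a $q\times q$ matrix $S$, let $e_k(S)$ be the sum of its principal minors of order $k$, and let $S_{II'}$ be the submatrix with rows in $I$ and columns in $I'$. Put
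\[
d_I:=\sum_{i\in I}d_i,\qquad s_k:=d_1+\dots+d_k,\qquad \nu_k:=d_1-d_k .
\]
The Cauchy--Binet formula gives
\begin{equation}\label{CB}
e_k\big(C\la^{-D}G\la^{-D}C^*\big)=\sum_{|I|=|I'|=k}\la^{-d_I-d_{I'}}\det\big(G_{II'}\big)\det\big((C^*C)_{I'I}\big).
\end{equation}
So $e_k(f)$ behaves like a scalar spectral density with memory parameter $s_k$, perturbed by finitely many other powers of $\la$. The filter affects only their coefficients.

We estimate $f$ by the smoothed periodogram of Welch (1967). Fix a real taper $h\not\equiv0$ of class $C^\infty$ with compact support in $(0,1)$. Split the sample into $K\ge q$ segments of length $N=\lfloor n/K\rfloor$. With $h_t=h(t/N)$, let
\begin{equation}\label{welch}
f_n(\la):=\frac1K\sum_{i=1}^Kw_i(\la)w_i(\la)^*,\qquad
w_i(\la):=\Big(2\pi\sum_{t=1}^Nh_t^2\Big)^{-1/2}\sum_{t=1}^Nh_t\bs X_{(i-1)N+t}\,\ee^{\im t\la}.
\end{equation}
For a bandwidth $m$, put $\omega=2\pi m/n$, $\la_j=2\pi j/N$ and $x_j=\la_j/\omega$.

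Let $\alpha>0$, $\eta\in(0,1]$ and $L>1$ be the constants in the assumptions of Section 3. Put $Q=\lceil\alpha\rceil4^q$ if $\alpha>\eta$, and $Q=0$ otherwise. Fix $r>1$ and an integer $M\ge2Q+2$. For $l=0,\dots,M-1$, define
\[
J_l:=\{j:\ r^{-l-1}<x_j\le r^{-l}\},\qquad
T_{kl}:=\frac1{|J_l|}\sum_{j\in J_l}e_k\big(f_n(\la_j)\big),
\]
and let $J=\bigcup_lJ_l$. The objective function is
\begin{equation}\label{obj}
\mathcal S_k(s,\bs\theta,\bs\gamma):=\log\Big(\frac1M\sum_{l=0}^{M-1}\frac{T_{kl}}{\phi_l}\Big)+\frac1M\sum_{l=0}^{M-1}\log\phi_l,
\qquad \phi_l:=r^{2sl}\Big(1+\sum_{i=1}^Q\theta_ir^{-l\gamma_i}\Big).
\end{equation}
We minimize it over $|s|\le qL$, $|\theta_i|\le1/(Q\log n)$ and $\gamma_i\in[\eta,\alpha]$. Let $\widehat s_k$ be the first coordinate of any measurable minimizer, with $\widehat s_k=0$ if some $T_{kl}$ vanishes. The estimator of $d_k$ is
\begin{equation}\label{est}
\widehat d_k:=\widehat s_k-\widehat s_{k-1},\qquad \widehat s_0:=0 .
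\end{equation}
When $Q=0$, \eqref{obj} is the scalar GSE objective function, with band averages of $e_k(f_n)$ in place of periodogram ordinates.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The notation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Consistency and rate of convergence of the estimator}

Let $\beta\in(0,1]$. In the following assumptions, $\la$ and $\mu$ range over $(0,1/L]$.
\begin{itemize}
\item[\textbf A1.] The spectral density satisfies \eqref{spec} with $1/2>d_1\ge\dots\ge d_q\ge-L$. The matrix $G(\la)$ is Hermitian positive definite, and $C(\la)$, $G(\la)$ and their inverses have norm at most $L$.
\item[\textbf A2.] $\bs X_t=\sum_{u\in\Z}A_u\bs\eps_{t-u}$ and $\E\|\bs X_t\|^2\le L$. The $\bs\eps_t$ are i.i.d.\ in $\R^p$ for some $p$, with mean zero, identity covariance matrix and $\E\|\bs\eps_t\|^{4q}\le L$.
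\item[\textbf A3.] $\|C(\la)-C(\mu)\|\le L|\la-\mu|^\beta$.
\item[\textbf A4.] There are matrix polynomials $C_\alpha$ and $G_\alpha$ of degree less than $\alpha$, with coefficients of norm at most $L$, such that
\[\|C(\la)-C_\alpha(\la)\|+\|G(\la)-G_\alpha(\la)\|\le L\la^\alpha .\]
\item[\textbf A5.] Each difference $d_k-d_{k+1}$ is either zero or at least $\eta$.
\item[\textbf A6.] $K\ge q$ and $Kn^{c_0}\le m\le n^{1-c_0}$, for some $c_0>0$.
\end{itemize}
Let $\F$ be the class of processes satisfying \textbf A1--\textbf A5. All orders of magnitude in this section, including those in probability, are uniform over $\F$.

\begin{rmk}
Away from the origin, $f$ is only required to be integrable. Assumption \textbf A2 allows a two-sided moving average and imposes no regularity on its transfer function. Assumption \textbf A4 is the usual second-order condition, as in Andrews and Sun (2004). Example \eqref{example} satisfies \textbf A3 and \textbf A4 with $\alpha=\beta$ when $\beta\le1$. Stationary and invertible VARFIMA processes of either version satisfy them with $\beta=1$ and every $\alpha$. Any fixed process satisfies \textbf A5 for some $\eta$, and $\eta$ does not enter the rates below. Proposition \ref{ties} shows that the uniform rates fail without \textbf A5. Unknown means, polynomial trends and nonstationary series are handled by differencing, since each difference lowers every $d_k$ by one.
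\end{rmk}

The first lemma shows that $f$ determines $\bs d$, although it does not determine $C$ and $G$. Let $\Gamma_k$ be the set of those numbers
\begin{equation}\label{expo}
2s_k-d_I-d_{I'}+i,\qquad |I|=|I'|=k,\quad i\in\Z\cap[0,\alpha),
\end{equation}
which lie in $(0,\alpha)$.

\begin{lema}\label{expansion}
For a process in $\F$, the $k$-th largest eigenvalue of $f(\la)$ is $\asymp\la^{-2d_k}$. Moreover $\Gamma_k\subset[\eta,\alpha)$, $|\Gamma_k|\le Q$ and
\[
e_k\big(f(\la)\big)=b_k\la^{-2s_k}\Big(1+\sum_{\gamma\in\Gamma_k}b_{k\gamma}\la^\gamma+O(\la^\alpha)\Big),
\]
with real coefficients $b_k\asymp1$ and $b_{k\gamma}=O(1)$.
\end{lema}

The next lemma is the main step. Define
\[
\tau_k:=\Big(\frac Kn\Big)^{\beta}\Big(\frac nm\Big)^{\nu_k},\qquad
\epsilon_k:=\Big(\frac mn\Big)^\alpha+\frac Km+\tau_k^2,\qquad
\mathcal E_{kj}:=\frac{\la_j^{2s_k}e_k\big(f_n(\la_j)\big)}{\kappa_kb_k},
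\]
where $\kappa_k=\prod_{i=0}^{k-1}(1-i/K)$. The number $\tau_k$ is the relative amplitude with which the first component leaks into the $k$-th one across a spectral window. Only its square enters the bias.

\begin{lema}\label{moments}
Assume \textbf A1--\textbf A6 and $\tau_k\le1$. Then, uniformly in $j\in J$ and in real weights with $|c_j|\le1$,
\begin{itemize}
\item[\rm(a)] $\E(\mathcal E_{kj})=1+\sum_{\gamma\in\Gamma_k}b_{k\gamma}\la_j^\gamma+O(\epsilon_k)$;
\item[\rm(b)] $\var\big(|J|^{-1}\sum_{j\in J}c_j\mathcal E_{kj}\big)=O(1/m)$.
\end{itemize}
\end{lema}

\begin{thm}\label{rate}
Under \textbf A1--\textbf A6, both $\widehat s_k-s_k$ and $\widehat d_k-d_k$ are $O_\P(m^{-1/2}+\epsilon_k)$, for $k=1,\dots,q$.
\end{thm}

The best bandwidth depends on the unknown $\nu_k$, which can be estimated first. Take $K=q$, and let $m(\nu)$ be the largest power of $2$ not exceeding $n^{1-\rho(\nu)/\alpha}$. Compute \eqref{est} with $m=m(L+1)$, and let $\widetilde\nu_k$ be the point of $[0,L+1]$ nearest to $\widehat d_1-\widehat d_k$. Let $\widehat d^{\,\star}_k$ be the estimator \eqref{est} recomputed with $m=m(\widetilde\nu_k)$.

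\begin{thm}\label{upper}
With $\rho$ as in \eqref{rho}, for $k=1,\dots,q$,
\[
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{\F}\ \P\Big(n^{\rho(d_1-d_k)}\,\big|\widehat d^{\,\star}_k-d_k\big|>t\Big)=0 .
\]
\end{thm}

For a Lipschitz filter, \eqref{threshold} reads $d_1-d_k\le1+3\alpha/2$. This holds for all $\bs d\in(-1/2,1/2)^q$, so every hidden parameter of a stationary and invertible system is then estimated at the univariate rate. For VARFIMA processes of either version, a large $\alpha$ brings the exponent arbitrarily close to $1/2$.

\section{Asymptotic normality of the estimator}

We now fix one process in $\F$ and let $K$ grow, so that $f_n$ becomes a consistent spectral estimator.
\begin{itemize}
\item[\textbf B1.] Assumption \textbf A6 holds, $K\to\infty$ and $m^{1/2}\epsilon_q\to0$.
\end{itemize}

\begin{rmk}
Suppose that $d_1-d_q<\nu^*$. Then \textbf B1 holds for $K=\lceil\log n\rceil$ and $m=n^{2\alpha/(2\alpha+1)}/t_n$, whenever $t_n\to\infty$ more slowly than every power of $n$. The limit theorem thus comes arbitrarily close to the optimal rate.
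\end{rmk}

The nuisance exponents in \eqref{obj} may be weakly identified. The second step avoids this difficulty by computing them from $\widehat{\bs d}$. Let $\Gamma=\bigcup_k\Gamma_k$. List the numbers \eqref{expo}, for all $k$ and with $\widehat{\bs d}$ in place of $\bs d$, in a fixed order. Keep a number if it lies in $(1/\log n,\alpha-1/\log n)$ and differs by more than $1/\log n$ from all those already kept. Call the resulting set $\widehat\Gamma$.

Regress $y_{kj}=\la_j^{2\widehat s_k}e_k(f_n(\la_j))$, $j\in J$, by least squares on $-2\log x_j$, on a constant and on $x_j^\gamma$ for $\gamma\in\widehat\Gamma$. Let $\widehat c_k$ be the coefficient of $-2\log x_j$ and let $\bar y_k$ be the average of the $y_{kj}$. Define
\[
\check s_k:=\widehat s_k+\widehat c_k/\bar y_k,\qquad \check d_k:=\check s_k-\check s_{k-1},\qquad\check s_0:=0 .
\]
Finally, put $x_*=r^{-M}$. Let $\ell(x)$ be the residual of $\log x$ after projection on the span of $\{1\}\cup\{x^\gamma:\gamma\in\Gamma\}$ in $L^2(x_*,1)$, and set
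\[
\sigma^2:=\frac{\Phi}{4\int_{x_*}^1\ell(x)^2dx},\qquad \Phi:=\frac{\int_0^1h^4}{\big(\int_0^1h^2\big)^2}.
\]

\begin{thm}\label{clt}
Assume \textbf A1--\textbf A5 and \textbf B1, and let $\mathcal K=\{k<q:d_k>d_{k+1}\}\cup\{q\}$. Then $m^{1/2}(\check s_k-s_k)_{k\in\mathcal K}$ converges in distribution to a centered normal vector with covariances $\sigma^2\min\{k,k'\}$. In particular, if the $d_k$ are distinct,
\[
m^{1/2}(\check{\bs d}-\bs d)\overset{d}{\longrightarrow}N(\bs 0,\sigma^2\id_q).
\]
\end{thm}

\begin{rmk}
The limit does not involve $C$, $G$ or the distribution of the innovations. Using $\widehat\Gamma$ in place of $\Gamma$ estimates $\sigma^2$ consistently. By Theorem \ref{rate}, comparing $\widehat d_k-\widehat d_{k+1}$ with $1/\log n$ recovers $\mathcal K$ with probability tending to one. The average of the $\check d_k$ over a block of $a$ equal parameters has asymptotic variance $\sigma^2/a$. If $\alpha\le\eta$, then $\Gamma$ is empty and $\sigma^2\to\Phi/4$ as $x_*\to0$. This is the variance of the tapered GSE for a directly observed series, and $\Phi$ can be taken arbitrarily close to one.
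\end{rmk}

\section{Minimax lower bounds}

The rate in Theorem \ref{upper} cannot be improved, even locally in $\bs d$ and for Gaussian processes.

\begin{thm}\label{lower}
Let $\min\{\alpha,1\}\le\beta\le1$. Let $\bs d^0$ satisfy $d^0_1<1/2$ and $d^0_k-d^0_{k+1}>\eta$ for all $k<q$, and let $L$ be sufficiently large. Let $\mathcal G$ be the set of Gaussian processes in $\F$ with $\bs d$ in a given neighborhood of $\bs d^0$. There is $c>0$ such that, for $k=1,\dots,q$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde d}\ \sup_{\mathcal G}\ \P\Big(n^{\rho(d_1-d_k)}\,\big|\widetilde d-d_k\big|\ge c\Big)\ge\frac14,
\]
where the infimum is over all measurable functions of $\bs X_1,\dots,\bs X_n$.
\end{thm}

The slow regime has a simple cause. A filter satisfying \textbf A3 can contain an echo of amplitude $n^{-\beta}$ whose delay is longer than the sample. Within the sample, an echo of the strongest component looks like independent noise, and its spectrum can be shaped to imitate a change in $d_k$. This already happens for stationary and invertible processes. If $\alpha=\beta=1/2$, the threshold is $\nu^*=3/4$.

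The last result explains Assumption \textbf A5.

\begin{prop}\label{ties}
Let $q=2$, let $L$ be sufficiently large, and let $\mathcal G_0$ be the set of Gaussian processes satisfying \textbf A1--\textbf A4. For some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde d}\ \sup_{\mathcal G_0}\ \P\Big(n^{\alpha/(4\alpha+2)}\,\big|\widetilde d-d_1\big|\ge c\Big)\ge\frac14 .
\]
\end{prop}

\section{Conclusions}

Theorems \ref{upper} and \ref{lower} determine the minimax rate for memory parameters observed through an unknown filter. They also give a positive answer to the question of Pumi and Lopes (2012), in a larger model. Through its minors, a smoothed periodogram recovers parameters that no linear combination of the series displays. The least smoothing that gives full rank, $K=q$, attains the optimal rate in both regimes. Below the threshold, consistent smoothing gives a normal limit free of the short-run dynamics.

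The results have limits. The tuning uses $\alpha$, $\beta$, $\eta$ and $L$, and we have not studied adaptation to them. We have not determined the exact rate without \textbf A5, for $\beta<\min\{\alpha,1\}$, or, beyond the threshold, for filters smoother than Lipschitz. Optimality refers to rates only. The constant $\sigma^2$ can be large when $\Gamma$ has many elements, and finite-sample performance has not been examined.

\section*{Appendix A: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Integrals without limits are over $[-\pi,\pi]$, and distances between frequencies are taken modulo $2\pi$. Under \textbf A6 we have $NK\sim n$ and $|J_l|\asymp N\omega\asymp m/K\ge n^{c_0}$.

\subsubsection*{Proof of Lemma \ref{expansion}:}
By \textbf A1, the singular values of $C\la^{-D}G^{1/2}$ differ from those of $\la^{-D}$ by bounded factors. This proves the first claim and shows that $\la^{2s_k}e_k(f(\la))\asymp1$.

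If $I=\{i_1<\dots<i_k\}$, then $s_k-d_I=\sum_a(d_a-d_{i_a})$, and by \textbf A5 each term is zero or at least $\eta$. The same is therefore true of each number in \eqref{expo}, which gives the claims about $\Gamma_k$. By \textbf A4, each product of determinants in \eqref{CB} is a polynomial of degree less than $\alpha$ with bounded coefficients, plus $O(\la^\alpha)$. Multiply \eqref{CB} by $\la^{2s_k}$, take real parts, collect equal powers, and move powers of order at least $\alpha$ into the remainder. The constant term is $b_k$, and letting $\la\to0$ shows that $b_k\asymp1$.\fim

\subsubsection*{Proof of Lemma \ref{moments}:}
\emph{Step 1: standardization.} Write $G(0^+)=FF^*$ with $F$ lower triangular, and let $D_k=\diag\{d_1,\dots,d_k,d_k,\dots,d_k\}$. For $j\in J$ put
\[
W_j=F^{-1}\la_j^{D_k}C(\la_j)^{-1},\qquad V_j(\la)=W_jC(\la)\la^{-D},\qquad \Sigma_j(\la)=W_jf(\la)W_j^* .
\]
Let $u_j(\la)=1+N|\la-\la_j|$, $U_j=\{\la:|\la-\la_j|\le\la_j/2\}$ and $\tau=\tau_k+K/m+\omega^\alpha$. Then $\tau\lesssim1$ and $\tau^2+1/N\lesssim\epsilon_k$.

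We have $\|W_j\|\lesssim\omega^{d_k}$, and $V_j(\la_j)=F^{-1}\la_j^{D_k-D}$ is bounded. On $U_j$,
\[
V_j(\la)-V_j(\la_j)=W_j\{C(\la)-C(\la_j)\}\la^{-D}+V_j(\la_j)\{(\la/\la_j)^{-D}-\id_q\}.
\]
By \textbf A3, its norm is $\lesssim\omega^{-\nu_k}|\la-\la_j|^\beta+|\la-\la_j|/\omega$. By \textbf A4, $\|G(\la)-G(\la_j)\|\lesssim\omega^\alpha+|\la-\la_j|$. Since $\Sigma_j=V_jGV_j^*$ on $U_j$, we obtain there
\begin{equation}\label{local}
\|V_j(\la)-V_j(\la_j)\|\lesssim\tau u_j(\la),\qquad
\|\Sigma_j(\la)-\Sigma_j(\la_j)\|\lesssim\tau u_j(\la)^2,\qquad\|\Sigma_j(\la_j)\|\lesssim1 .
\end{equation}

Let $H_j(\la)=(2\pi\sum_th_t^2)^{-1/2}\sum_th_t\ee^{\im t(\la_j-\la)}$. Then $\int|H_j|^2=1$, and repeated summation by parts gives
\begin{equation}\label{window}
|H_j(\la)|^2\lesssim Nu_j(\la)^{-a}\qquad\text{for every fixed }a>0.
\end{equation}
Call a quantity \emph{negligible} if it is $O(n^{-a})$ for every $a$. Outside $U_j$ we have $u_j\gtrsim n^{c_0}$, so $H_j$ is uniformly negligible there. Also $\int\|f\|\le L$, and $\|W_j\|$, $u_j$ and $K$ are bounded by a fixed power of $n$. Hence the complement of $U_j$ makes a negligible contribution to the integrals containing $H_j$ below.

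\medskip\noindent\emph{Step 2: the standardized Fourier transforms.} Let
\[
\xi_{ij}=W_jw_i(\la_j),\qquad \Xi_j=K^{-1/2}(\xi_{1j},\dots,\xi_{Kj}),\qquad \widehat\Sigma_j=\Xi_j\Xi_j^*=W_jf_n(\la_j)W_j^*.
\]
Put $A(\la)=\sum_uA_u\ee^{\im u\la}$, so that $AA^*=2\pi f$. For a complex $q\times K$ matrix $y$ with columns $y_i$, let $\widetilde y(\la)=\sum_iy_i\ee^{\im(i-1)N\la}$ and $\psi_{j,y}=H_j\widetilde y^*W_jA$. Substituting \textbf A2 in \eqref{welch} gives
\begin{equation}\label{repr}
\sum_iy_i^*\xi_{ij}=\sum_{t\in\Z}\Big(\frac1{2\pi}\int\psi_{j,y}(\la)\ee^{\im t\la}d\la\Big)\bs\eps_t .
\end{equation}
The integral of $\|\widetilde y\|^2$ over any interval of length $2\pi/N$ equals $2\pi\|y\|_F^2/N$. Since $\|\psi_{j,y}\|^2=2\pi|H_j|^2\widetilde y^*\Sigma_j\widetilde y$, the bounds \eqref{local} and \eqref{window} give $\int u_j^2\|\psi_{j,y}\|^2\lesssim\|y\|_F^2$. We also have $\sum_ju_j^{-2}\lesssim1$ and $\int u_j^{-2}\lesssim1/N$. The Cauchy--Schwarz inequality now yields
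\begin{equation}\label{psi}
\int\Big\|\sum_{j\in J}\psi_{j,y^{(j)}}\Big\|^2\lesssim\sum_{j\in J}\|y^{(j)}\|_F^2,\qquad \int\|\psi_{j,y}\|\lesssim N^{-1/2}\|y\|_F .
\end{equation}

Write $\Xi_j=\sum_ta_{jt}\bs\eps_t$, where $a_{jt}$ is a real-linear map from $\R^p$ to the complex $q\times K$ matrices. Give the latter space the inner product $\mathrm{Re}\tr(y^*z)$, and denote the adjoint by $a_{jt}^\top$. By \eqref{repr}, \eqref{psi} and Parseval's identity,
\begin{equation}\label{frame}
\sum_t\Big\|\sum_ja_{jt}^\top y^{(j)}\Big\|^2\lesssim\frac1K\sum_j\|y^{(j)}\|_F^2,\qquad \|a_{jt}\|^2\lesssim\frac1n .
\end{equation}
For the same reason, the coefficients of the $\bs\eps_t$ in each $\xi_{ij}$ are $O(N^{-1/2})$ and have a bounded sum of squares. This has three consequences. First, $\sum_t\|a_{jt}\|^2\lesssim1$. Second, $\E\|\Xi_j\|_F^{4q}\lesssim1$, by the Marcinkiewicz--Zygmund and Minkowski inequalities. Third, a joint cumulant of order $a\in[2,2q]$ of coordinates of the $\xi_{ij}$ and their conjugates is $O(N^{-(a-2)/2})$. Finally,
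\begin{equation}\label{cov}
\E(\xi_{ij}\xi_{i'j'}^*)=\int H_j\overline{H_{j'}}\,\ee^{-\im(i-i')N\la}\,W_jfW_{j'}^*\,d\la .
\end{equation}
The analogous formula for $\E(\xi_{ij}\xi_{i'j'}')$ contains $H_j(\la)H_{j'}(-\la)$. One of these two factors is negligible at every $\la$, so this moment is negligible.

\medskip\noindent\emph{Step 3: the mean.} For Hermitian $S$, let
\[
P_j(S)=b_k^{-1}\la_j^{2s_k}e_k\big(W_j^{-1}S(W_j^{-1})^*\big),\qquad\text{so that}\qquad \mathcal E_{kj}=P_j(\widehat\Sigma_j)/\kappa_k .
\]
Apply \eqref{CB} with $D_k$ and $FSF^*$ in place of $D$ and $G$. Any $k$ diagonal entries of $D_k$ add up to at most $s_k$. Hence $P_j(S)$ is a linear combination of the minors $\det S_{II'}$ of order $k$, with bounded coefficients. By the Cauchy--Binet formula,
\[
\det(\widehat\Sigma_j)_{II'}=K^{-k}\sum_{i_1<\dots<i_k}\det(\xi_{i_1j},\dots,\xi_{i_kj})_I\ \overline{\det(\xi_{i_1j},\dots,\xi_{i_kj})_{I'}},
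\]
where the subscripts $I$ and $I'$ select rows. Every monomial in a summand has $2k$ factors: one coordinate of $\xi_{i_aj}$ and one of $\overline{\xi_{i_aj}}$, for each $a$. Expand its mean as a sum over partitions of products of cumulants. Partitions with a singleton contribute zero, and the others are of three kinds.

A partition that is not a pairing has at most $k-1$ blocks, so it contributes $O(1/N)$ by Step 2.

The pairing that joins the two factors of each segment contributes $k!\det(\overline\Sigma_j)_{II'}$ to the summand, where $\overline\Sigma_j:=\int|H_j|^2\Sigma_j=\Sigma_j(\la_j)+O(\tau)$.

Any other pairing has at least \emph{two} pairs that join different segments. The function $|H_j|^2$ is a trigonometric polynomial of degree less than $N$. So for $j'=j$ and $i'\ne i$ we may replace $\Sigma_j(\la)$ by $\Sigma_j(\la)-\Sigma_j(\la_j)$ in \eqref{cov}. By \eqref{local} each such pair is $O(\tau)$, and the pairing contributes $O(\tau^2)$.

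Since $\binom Kkk!K^{-k}=\kappa_k\asymp1$, we have shown that
\begin{equation}\label{mean1}
\E(\mathcal E_{kj})=P_j(\overline\Sigma_j)+O(\epsilon_k).
\end{equation}
On $U_j$, Taylor's formula and \eqref{local} give
\[
P_j(\Sigma_j(\la))=P_j(\overline\Sigma_j)+\big\langle\nabla P_j(\overline\Sigma_j),\Sigma_j(\la)-\overline\Sigma_j\big\rangle+O\big(\tau^2u_j(\la)^{2q}\big).
\]
Integrate over $U_j$ against $|H_j|^2$. The integral of the linear term is negligible, by the definition of $\overline\Sigma_j$. The left side equals $b_k^{-1}\la_j^{2s_k}e_k(f(\la))$, which by Lemma \ref{expansion} is
\[
1+\sum_{\gamma\in\Gamma_k}b_{k\gamma}\la_j^\gamma+O\big(\omega^\alpha+u_j(\la)K/m\big).
\]
Together with \eqref{window} and \eqref{mean1}, this proves (a).

\medskip\noindent\emph{Step 4: the variance.} Let $J'\subset J$ be nonempty, and let $R_j$ be real polynomials of degree at most $q$ on the Hermitian matrices, with bounded coefficients. We claim that
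\begin{equation}\label{var}
\var\Big(\frac1{|J'|}\sum_{j\in J'}R_j(\widehat\Sigma_j)\Big)\lesssim\frac1{K|J'|}\max_{j\in J'}\E\Big(\|\nabla R_j(\widehat\Sigma_j)\|^2\tr\widehat\Sigma_j\Big)+\frac1n .
\end{equation}
The expectation is bounded, by Step 2, and $K|J|\asymp m$. So \eqref{var} implies (b).

To prove \eqref{var}, put $g_j(y)=R_j(yy^*)$. Uniformly in $K$,
\[
\|\nabla g_j(y)\|_F\le2\|\nabla R_j(yy^*)\|\,\|y\|_F,\qquad\|\nabla^2g_j(y)\|\lesssim(1+\|y\|_F)^{2q-2}.
\]
Let $\varsigma_t=\sum_{j\in J'}\|a_{jt}\|^2$. By Step 2, $\max_t\varsigma_t\lesssim|J'|/n$ and $\sum_t\varsigma_t\lesssim|J'|$, so that
\begin{equation}\label{influence}
\sum_t\varsigma_t^2\lesssim|J'|^2/n .
\end{equation}
The matrix $\Xi_j^t=\Xi_j-a_{jt}\bs\eps_t$ does not depend on $\bs\eps_t$. The inequality of Efron and Stein (1981) therefore gives
\[
\var\Big(\sum_jg_j(\Xi_j)\Big)\le\sum_t\E\Big(\sum_j\{g_j(\Xi_j)-g_j(\Xi_j^t)\}\Big)^2 .
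\]
The inner sum equals $\bs\eps_t'\sum_ja_{jt}^\top\nabla g_j(\Xi_j^t)$, plus a remainder bounded by a multiple of
\[
\sum_j\|a_{jt}\|^2\|\bs\eps_t\|^2\big(1+\|\Xi_j\|_F+\|\bs\eps_t\|\big)^{2q-2}.
\]
The remainder has $L^2$ norm $O(\varsigma_t)$. By independence, the first term has second moment $\E\|\sum_ja_{jt}^\top\nabla g_j(\Xi_j^t)\|^2$. Replacing $\Xi_j^t$ by $\Xi_j$ changes this vector by $O(\varsigma_t)$ in $L^2$. Now sum over $t$, apply \eqref{frame} pathwise with $y^{(j)}=\nabla g_j(\Xi_j)$, and use \eqref{influence}. This gives \eqref{var}.\fim

\subsubsection*{Proof of Theorem \ref{rate}:}
Since $\epsilon_{k-1}\le\epsilon_k$, it suffices to treat $\widehat s_k$. This estimator is bounded, so we may assume $\tau_k\le1$.

For bounded $a$, the average of $x_j^a$ over $J_l$ is $c(a)r^{-la}+O(K/m)$, where $c(a)$ is the average of $x^a$ over $(1/r,1)$. By Lemma \ref{moments} there is a deterministic $t_k>0$ such that
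\[
T_{kl}=t_k\phi_l^0(1+\zeta_l),\qquad \phi^0_l=r^{2s_kl}\Big(1+\sum_{\gamma\in\Gamma_k}\theta^0_\gamma r^{-l\gamma}\Big),
\]
where $\theta_\gamma^0=O(\omega^\eta)$ and $\zeta:=\max_l|\zeta_l|=O_\P(m^{-1/2}+\epsilon_k)$. By \textbf A6, $\phi^0$ is admissible in \eqref{obj} for large $n$. We show that $|\widehat s_k-s_k|\lesssim\zeta$. By boundedness again, we may assume that $\zeta$ is below a small constant.

For an admissible $\phi$, let $z_l$ be $\log(T_{kl}/\phi_l)$ minus its average over $l$. Then
\[
\mathcal S_k-\frac1M\sum_l\log T_{kl}=\log\Big(1+\frac1M\sum_l(\ee^{z_l}-1-z_l)\Big).
\]
The right side is $O(\zeta^2)$ at $\phi^0$, and hence also at the minimizer $\widehat\phi$. So $\max_l|z_l|\lesssim\zeta$ at $\widehat\phi$. It follows that, for some $a>0$,
\begin{equation}\label{fit}
\phi_l^0=a\widehat\phi_l+O(\zeta),\qquad l=0,\dots,M-1 .
\end{equation}
Comparing $l=0$ with $l=1$ gives $|\widehat s_k-s_k|\lesssim\zeta+1/\log n$. We may therefore assume $|\widehat s_k-s_k|\le\eta/4$.

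As in Prony's method, consider the annihilating polynomial
\[
\Pi(z)=\sum_l\pi_lz^l=\big(z-r^{2\widehat s_k}\big)\prod_{i=1}^Q\big(z-r^{2\widehat s_k-\widehat\gamma_i}\big)\prod_{\gamma\in\Gamma_k}\big(z-r^{2s_k-\gamma}\big).
\]
Its coefficients are bounded and its degree is at most $2Q+1\le M-1$. We have $\sum_l\pi_l\widehat\phi_l=0$ and $\sum_l\pi_l\phi_l^0=\Pi(r^{2s_k})$, so \eqref{fit} gives $|\Pi(r^{2s_k})|\lesssim\zeta$. All the $\widehat\gamma_i$ and $\gamma$ are at least $\eta$, so every factor of $\Pi(r^{2s_k})$ except the first is bounded away from zero. Hence $|r^{2s_k}-r^{2\widehat s_k}|\lesssim\zeta$, as required.\fim

\subsubsection*{Proof of Theorem \ref{upper}:}
Let $\nu\in[0,L+1]$, $K=q$ and $m\asymp n^{1-\rho(\nu)/\alpha}$. Then \textbf A6 holds uniformly in $\nu$, and $(m/n)^\alpha\asymp n^{-\rho(\nu)}$. The inequality $\rho(\nu)\le\alpha/(2\alpha+1)$ gives $m^{-1/2}\lesssim n^{-\rho(\nu)}$. The inequality $\rho(\nu)\le2\alpha\beta/(\alpha+2\nu)$ gives $\tau_k^2\lesssim n^{-\rho(\nu)}$ whenever $\nu_k\le\nu$. For such $k$, Theorem \ref{rate} yields the rate $n^{-\rho(\nu)}$.

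Taking $\nu=L+1$ shows that $\widetilde\nu_k-\nu_k=o_\P(1/\log n)$. Since $\rho$ is Lipschitz, $m(\widetilde\nu_k)/m(\nu_k)\in\{1/2,1,2\}$ with probability tending to one, uniformly over $\F$. Apply the first paragraph with $\nu=\nu_k$ to each of these three deterministic bandwidths.\fim

\subsubsection*{Proof of Theorem \ref{clt}:}
\emph{Step 1: reduction to a weighted sum.} Let $\zeta_{kj}=\mathcal E_{kj}-\E(\mathcal E_{kj})$ and $\Delta=\widehat s_k-s_k$. By Theorem \ref{rate} and \textbf B1, $\widehat{\bs d}-\bs d=O_\P(m^{-1/2})$. So, with probability tending to one, $\widehat\Gamma$ consists of exactly one element $\gamma+O_\P(m^{-1/2})$ for each $\gamma\in\Gamma$.

Write $\langle\cdot\rangle$ for an average over $j\in J$. Then $\widehat c_k=\langle\widehat v(x_j)y_{kj}\rangle$, where $\widehat v$ is the linear combination of the regressors that satisfies $\langle-2\widehat v(x_j)\log x_j\rangle=1$ and is orthogonal to the other regressors. The Gram matrix of the regressors has a nonsingular limit. Hence $\widehat v$ converges in probability, in $C^1[x_*,1]$, to
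\[
v(x)=-\frac{(1-x_*)\,\ell(x)}{2\int_{x_*}^1\ell^2}.
\]
Up to a factor that cancels in $\widehat c_k/\bar y_k$, Lemma \ref{moments}(a) gives
\[
y_{kj}=x_j^{2\Delta}\Big(1+\sum_{\gamma\in\Gamma_k}b_{k\gamma}\omega^\gamma x_j^\gamma+\zeta_{kj}+o(m^{-1/2})\Big).
\]
By orthogonality, $\langle\widehat v(x_j)x_j^{2\Delta}\rangle=-\Delta+O_\P(1/m)$ and $\langle\widehat v(x_j)x_j^{2\Delta+\gamma}\rangle=O_\P(m^{-1/2})$. The latter term is multiplied by $\omega^\gamma\to0$.

By Lemma \ref{moments}(b), every partial sum of the $\zeta_{kj}$ has $L^1$ norm $O(|J|m^{-1/2})$. Summation by parts then shows that the supremum of $|\langle g(x_j)\zeta_{kj}\rangle|$ over the unit ball of $C^1[x_*,1]$ is $O_\P(m^{-1/2})$. It follows that $\bar y_k\to1$ in probability, in the present normalization, and that
\begin{equation}\label{lin1}
\check s_k-s_k=\langle v(x_j)\zeta_{kj}\rangle+o_\P(m^{-1/2}).
\end{equation}

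\medskip\noindent\emph{Step 2: linearization of the minors.} Use the notation of the proof of Lemma \ref{moments}, with the standardization $W_j=F^{-1}\la_j^DC(\la_j)^{-1}$ for all $k$. This is the case $k=q$ of Steps 1, 2 and 4 there, and now $\tau\to0$. Since $V_j(\la_j)=F^{-1}$, \eqref{local} gives
\begin{equation}\label{white}
W_jf(\la)W_{j'}^*=V_j(\la)G(\la)V_{j'}(\la)^*=\id_q+o(1)\,u_j(\la)u_{j'}(\la),\qquad\la\in U_j\cap U_{j'},
\end{equation}
uniformly. Thus $\E(\widehat\Sigma_j)\to\id_q$. By \eqref{var} with $J'=\{j\}$ and $R_j$ linear, $\widehat\Sigma_j\to\id_q$ in probability, uniformly in $j$.

Let $k\in\mathcal K$, and express $\mathcal E_{kj}$ as a polynomial in $S=\widehat\Sigma_j$ by using \eqref{CB} with $FSF^*$ in place of $G$. Every term except $I=I'=\{1,\dots,k\}$ has coefficients $O(\omega^\eta)$. Since $F$ is lower triangular and $\kappa_k\to1$, the polynomial converges coefficientwise to the leading principal minor of $S$ of order $k$. Hence
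\[
\mathcal E_{kj}=\sum_{a=1}^k(\widehat\Sigma_j)_{aa}+R_j(\widehat\Sigma_j),\qquad\max_j\|\nabla R_j(\id_q)\|\to0 .
\]
The variables $\|\nabla R_j(\widehat\Sigma_j)\|^2\tr\widehat\Sigma_j$ tend to zero in probability. They are bounded by a multiple of $(1+\|\Xi_j\|_F)^{4q-2}$, so they are uniformly integrable. By \eqref{var} and \eqref{lin1},
\[
m^{1/2}(\check s_k-s_k)=\sum_{a=1}^k\mathcal Z_a+o_\P(1),\qquad
\mathcal Z_a:=m^{1/2}\big\langle v(x_j)\{(\widehat\Sigma_j)_{aa}-\E(\widehat\Sigma_j)_{aa}\}\big\rangle .
\]
It remains to show that $(\mathcal Z_1,\dots,\mathcal Z_q)$ converges to $N(\bs0,\sigma^2\id_q)$.

\medskip\noindent\emph{Step 3: normality.} A fixed linear combination of the $\mathcal Z_a$ is a centered quadratic form in the $\bs\eps_t$, with a real symmetric block matrix $\mathcal Q=(\mathcal Q_{st})$. By \eqref{frame}, $\|\mathcal Q\|\lesssim m^{1/2}/(K|J|)\asymp m^{-1/2}$. Its rank is at most $2qK|J|$, so $\|\mathcal Q\|_F\lesssim1$. By \eqref{influence}, $\sum_t\|\mathcal Q_{tt}\|^2\lesssim m/n$. The centered diagonal part therefore tends to zero in $L^2$, for the given innovations and for Gaussian ones.

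For the off-diagonal part we use Lindeberg's replacement argument, as in Rotar' (1979). This part is affine in each $\bs\eps_t$, with slope $2\sum_{s\ne t}\mathcal Q_{ts}\bs\eps_s$. Replace the $\bs\eps_t$ one at a time by standard normal vectors. The mean of a test function with three bounded derivatives changes in total by at most a multiple of
\[
\sum_t\Big(\sum_s\|\mathcal Q_{ts}\|_F^2\Big)^{3/2}\lesssim\|\mathcal Q\|\,\|\mathcal Q\|_F^2\longrightarrow0 .
\]
So we may assume that the innovations are Gaussian. The form is then a weighted sum of independent centered $\chi^2_1$ variables whose largest weight tends to zero. It is asymptotically normal provided its variance converges.

\medskip\noindent\emph{Step 4: the covariances.} For Gaussian innovations,
\[
\cov(\mathcal Z_a,\mathcal Z_{a'})=\frac m{K^2|J|^2}\sum_{j,j'}v(x_j)v(x_{j'})\sum_{i,i'}\big|\E(\xi_{ij}\xi_{i'j'}^*)_{aa'}\big|^2+o(1).
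\]
Let $\varrho_l=\sum_th_t^2\ee^{2\pi\im tl/N}/\sum_th_t^2$. By \eqref{window}, \eqref{cov} and \eqref{white}, up to a negligible term,
\[
\E(\xi_{ij}\xi_{i'j'}^*)=\mathbf 1_{\{i=i'\}}\varrho_{j-j'}\id_q+\int\varphi_{jj'}(\la)\ee^{-\im(i-i')N\la}d\la,\qquad\|\varphi_{jj'}\|\le o(1)Nu_j^{-2}u_{j'}^{-2}.
\]
The periodization of $\varphi_{jj'}$ with period $2\pi/N$ is bounded by $o(1)N(1+|j-j'|)^{-2}$. By Parseval's identity, the squared norms of the last integral, summed over $i-i'\in\Z$, add up to $o(1)(1+|j-j'|)^{-4}$. Their sum over $i,i',j,j'$ is thus $o(K|J|)$. By the Cauchy--Schwarz inequality, this integral does not affect the limit.

Finally, $|\varrho_l|\lesssim(1+|l|)^{-2}$ for $|l|\le N/2$, and the sum of $|\varrho_l|^2$ over a period is $N\sum_th_t^4/(\sum_th_t^2)^2\to\Phi$. Since $K|J|\sim(1-x_*)m$,
\[
\cov(\mathcal Z_a,\mathcal Z_{a'})\longrightarrow\mathbf 1_{\{a=a'\}}\frac{\Phi}{(1-x_*)^2}\int_{x_*}^1v^2=\mathbf 1_{\{a=a'\}}\sigma^2 ,
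\]
as required.\fim

\medskip
The lower bound needs a comparison of Gaussian laws whose spectral densities may have a pole or a zero of any order. Inequality \eqref{christoffel} below is a case of the weighted polynomial inequalities of Mastroianni and Totik (2000). We include its short proof.

\begin{lemaA}
Let $f_0(\la)=|\la|^{-2d}$ with $d<1/2$ fixed, and let $0\le g_1\le g_2$ be even functions with $f_0g_2$ integrable. Let $P_i$ be the law of $n$ consecutive values of a centered stationary Gaussian series with spectral density $f_0(1+g_i)$. Then the inverse covariance matrices have norm bounded by a fixed power of $n$, and the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(P_2\|P_1)\lesssim n\int(g_2-g_1)^2\Big(1+\frac1{n|\la|}\Big)^{2d}d\la .
\]
\end{lemaA}

\subsubsection*{Proof of Lemma A.1:}
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $\varpi(\la)=(|\la|+1/n)^{-2d}$, so that $\varpi(\la)/\varpi(\mu)\le(1+n|\la-\mu|)^{2|d|}$.

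A polynomial $\pi(\la)=\sum_{t=1}^n\pi_t\ee^{\im t\la}$ is reproduced by convolution with the kernel whose Fourier coefficients are $\chi(|t|/(2n))$. This kernel is $\lesssim n(1+n|\la|)^{-a}$ for every $a$. The Cauchy--Schwarz inequality gives $|\pi(\la)|^2\varpi(\la)\lesssim n\int|\pi|^2\varpi$. Hence, for a small fixed $c$, the interval $|\la|\le c/n$ carries at most half of $\int|\pi|^2\varpi$. Outside that interval $\varpi\lesssim f_0$. Therefore
\begin{equation}\label{christoffel}
|\pi(\la)|^2\lesssim\frac n{\varpi(\la)}\int|\pi|^2f_0 .
\end{equation}
Let $\mathcal T_0\preceq\mathcal T_1\preceq\mathcal T_2$ be the covariance matrices for $f_0$, $f_0(1+g_1)$ and $f_0(1+g_2)$. Integrating \eqref{christoffel} bounds $\|\mathcal T_0^{-1}\|$ by a power of $n$, which proves the first claim.

Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of these polynomials in $L^2(f_0)$. By \eqref{christoffel}, $\sum_a|\varphi_a|^2\lesssim n/\varpi$. Using $x-\log(1+x)\le x^2/2$ for $x\ge0$, then $\mathcal T_1\succeq\mathcal T_0$, and then Bessel's inequality, we get
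\begin{align*}
4\,\mathrm{KL}(P_2\|P_1)&\le\big\|\mathcal T_0^{-1/2}(\mathcal T_2-\mathcal T_1)\mathcal T_0^{-1/2}\big\|_F^2\\
&=\sum_{a,a'}\Big|\int\varphi_a\overline{\varphi_{a'}}(g_2-g_1)f_0\Big|^2\le\int(g_2-g_1)^2f_0\sum_a|\varphi_a|^2 .
\end{align*}
This proves the second claim.\fim

\subsubsection*{Proof of Theorem \ref{lower}:}
Fix $k$. Put $\nu=d_1^0-d_k^0$, $\omega=n^{-\rho(\nu)/\alpha}$ and $\delta=c_1\omega^\alpha$, with $c_1>0$ small. We construct two members of $\mathcal G$ with $d_k=d_k^0$ and $d_k=d_k^0+\delta$, the other parameters being those of $\bs d^0$. For large $n$, their sample laws will be within $1/2$ in total variation. Any estimator then errs by at least $\delta/2$, with probability at least $1/4$, under one of the two. Since $\rho$ is Lipschitz and $\delta\log n\to0$, this proves the theorem.

Let $f^{0}(\la)=\diag\{|\la|^{-2d_i^0}\}$ on $[-\pi,\pi]$. With $\chi$ as above, let
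\[
g(\la)=\chi(|\la|/\omega)^2\big\{(2\omega/|\la|)^{2\delta}-1\big\}\ge0 ,
\]
and let $f^{1}$ be $f^0$ with its $k$-th diagonal entry multiplied by $1+g$. The function $\la^{2\delta}(1+g(\la))$ equals $(2\omega)^{2\delta}=1+o(1)$ for $0<\la\le\omega/2$. For $\la>\omega/2$ it differs from this constant by
\[
O\big(\delta\{1+|\log(\la/\omega)|\}\big)=O\big(\delta(\la/\omega)^\alpha\big)=O(c_1\la^\alpha).
\]
So for large $n$ the Gaussian process with density $f^1$ is in $\mathcal G$, with $C=\id_q$ and $d_k=d_k^0+\delta$. For $|\la|\le\omega$ we have
\begin{equation}\label{gbound}
g(\la)\le2\delta\,(2\omega/|\la|)^{2\delta}\log(2\omega/|\la|).
\end{equation}
We apply Lemma A.1 with $d=d_k^0$ and $g_2-g_1\le g$. Since $d_k^0<1/2$, \eqref{gbound} shows that the range $|\la|\le1/n$ contributes $O(\delta^2\log^2n)$ to the bound there.

\medskip\noindent\emph{Case 1: $\nu\le\nu^*$.} Here the argument is of the type used by Giraitis et al.\ (1997). Compare $f^1$ with $f^0$. By Lemma A.1 and \eqref{gbound}, the divergence is $\lesssim n\omega\delta^2+o(1)=c_1^2+o(1)$. For small $c_1$, Pinsker's inequality gives the claim.

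\medskip\noindent\emph{Case 2: $\nu>\nu^*$.} As $\beta\ge\min\{\alpha,1\}$, we have $\nu^*>0$, so $k\ne1$. In this case $\delta\omega^{2\nu}=c_1n^{-2\beta}$. Put $\omega_1=1/(n\delta)$ and $\psi(\la)=1-\chi(|\la|/\omega_1)$, and define the echo
\[
b(\la)=\ee^{2\im n\la}\,|\la|^\nu g(\la)^{1/2}\psi(\la).
\]
Let $C(\la)$ be the identity matrix with its $(k,1)$ entry replaced by $b(\la)$, and let $f^2=Cf^0C^*$. Since $b(-\la)=\overline{b(\la)}$, this is the spectral density of a real process, and its memory parameter is $\bs d^0$.

We check \textbf A3 and \textbf A4. The function $b$ is supported in $\omega_1/2\le|\la|\le\omega$. There, $y=\log(2\omega/|\la|)$ lies in $[\log2,\log n]$ for large $n$. On this range $\{(\ee^{2\delta y}-1)/\delta\}^{1/2}\asymp y^{1/2}$, and each of its derivatives in $y$ is bounded. Hence, for every integer $a\ge0$,
\begin{equation}\label{deriv}
\Big|\frac{d^a}{d\la^a}\big(g^{1/2}\psi\big)(\la)\Big|\lesssim\delta^{1/2}|\la|^{-a}\log^{1/2}(2\omega/|\la|)
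\end{equation}
on the support. It follows that $|b|\lesssim\delta^{1/2}\omega^\nu=c_1^{1/2}n^{-\beta}$ and $|b'|\lesssim c_1^{1/2}n^{1-\beta}$. So $|b(\la)-b(\mu)|\lesssim c_1^{1/2}|\la-\mu|^\beta$, which is \textbf A3. If $\alpha\le1$, then $\beta\ge\alpha$, and $b(0)=0$ gives \textbf A4 with $C_\alpha=G_\alpha=\id_q$. If $\alpha>1$, then $\beta=1$ and $\nu>\nu^*>\alpha$. Then \textbf A4 follows from $|b(\la)|\lesssim(\delta\log n)^{1/2}|\la|^\nu$. Thus $f^2$ defines a member of $\mathcal G$.

Let $f^3$ be the diagonal part of $f^2$. It equals $f^0$ with the $k$-th entry multiplied by $1+g\psi^2$. The cross-covariance under $f^2$ between coordinates $k$ and $1$, at a lag $|t|<n$, is
\[
\int\ee^{\im(2n+t)\la}\,|\la|^{-d_1^0-d_k^0}g(\la)^{1/2}\psi(\la)\,d\la .
\]
Integrate by parts $a$ times and use \eqref{deriv}. This bounds the integral by a multiple of $n^{a_0}(n\omega_1)^{-a}=n^{a_0}\delta^a$, where $a_0$ does not depend on $a$. The covariance matrices of the sample under $f^2$ and $f^3$ therefore differ by a negligible amount. By Lemma A.1, the inverse of the second is polynomially bounded. So the total variation distance between these two sample laws tends to zero.

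Finally, $f^1$ and $f^3$ differ only in the $k$-th diagonal entry, and only for $|\la|\le\omega_1$. Lemma A.1 with $g_1=g\psi^2$ and $g_2=g$, together with \eqref{gbound}, bounds their divergence by a multiple of $n\omega_1\delta^2\log^2n=\delta\log^2n\to0$. Hence the total variation distance between the sample laws under $f^1$ and $f^2$ tends to zero.\fim

\subsubsection*{Proof of Proposition \ref{ties}:}
Let $\omega=n^{-1/(2\alpha+1)}$, $\delta^2=c_1\omega^\alpha$, $x=|\la|/\omega$ and
\[
E_0=\delta\begin{pmatrix}5&0\\0&-5\end{pmatrix},\qquad E_1=\delta\begin{pmatrix}5&3\\-3&-5\end{pmatrix}.
\]
The matrix $E_1$ has eigenvalues $\pm4\delta$, and its eigenvectors do not depend on $\delta$. Let $f^0=x^{-2E_0}$. Let $f^1=x^{-E_1}x^{-E_1'}$ for $x\le1$, and $f^1=f^0$ for $x>1$. Since $E_1+E_1'=2E_0$ and $\|E_1\|=8\delta$,
\begin{equation}\label{commut}
\big\|x^{-E_1}x^{-E_1'}-f^0(\la)\big\|\lesssim\delta^2(\log x)^2\,\ee^{16\delta|\log x|}.
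\end{equation}
For $x>1$ the right side is $\lesssim\delta^2x^\alpha=c_1|\la|^\alpha$. So both densities satisfy \textbf A1--\textbf A4, with $C$ a constant matrix of eigenvectors. Their values of $d_1$ are $5\delta$ and $4\delta$.

Let $\mathcal T_0$ and $\mathcal T_1$ be the covariance matrices of the sample. By Parseval's identity and \eqref{commut},
\[
\|\mathcal T_1-\mathcal T_0\|_F^2\le2\pi n\int\|f^1-f^0\|_F^2\lesssim n\omega\delta^4=c_1^2 .
\]
For large $n$ we have $f^0\succeq\id_2/2$ on $|\la|\ge n^{-2}$. The remaining interval carries a fraction $O(1/n)$ of the squared $L^2$ norm of any trigonometric polynomial of degree $n$. Hence $\|\mathcal T_0^{-1}\|\lesssim1$. For small $c_1$ the divergence between the two sample laws is therefore $O(c_1^2)$, and their total variation distance is at most $1/2$. The two-point argument used for Theorem \ref{lower} applies, with $\delta\asymp n^{-\alpha/(4\alpha+2)}$.\fim

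\end{document}
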